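# Reward-Independent Relaxations of Decomposable Markov Decision Processes: The Exact Size Exponent for a Fixed Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić (2016) bound the value of a decomposable Markov decision process by a fluid linear optimization problem, and suggest tightening the bound by tracking $k$ components jointly. With $M$ components, at most $n$ states per component and nonnegative rewards, this order-$k$ formulation overestimates the value by a factor of at most $M/k$, and its size grows as $n^k$. We show that the tradeoff is optimal when $M$ is fixed and $n$ grows. For $k<M$, any linear or semidefinite formulation whose constraints do not depend on the rewards needs size $n^{k+1-o(1)}$ in the worst case to guarantee a fixed factor below $M/k$. Approximate linear optimization needs as many basis functions, if the basis does not depend on the rewards. Both bounds are unconditional and hold for deterministic restless bandits. For restless bandits, the worst-case size required for a factor $\rho\in[1,M)$ is therefore $n^{\lceil M/\rho\rceil+o(1)}$ in all three models.

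*Keywords:* dynamic programming; restless bandits; extended formulations; semidefinite optimization.

## 1. Introduction

A decomposable Markov decision process (MDP) consists of $M$ components that respond independently to a common action and earn additive rewards. If each component has $n$ states, the data of the problem are polynomial in $n$ and $M$, but the system has $n^M$ states. It is therefore common to solve a smaller relaxation, whose value is an upper bound against which policies can be measured.

The fluid relaxation of Bertsimas and Mišić (2016) keeps one state-action distribution per component and period, and requires these distributions to agree on the action. Its size is linear in $n$. They prove that it is at least as tight as two Lagrangian relaxations and as approximate linear optimization (ALO) with additive basis functions. They also describe formulations of higher order, which track groups of components and quickly become large.

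Could a different formulation of the same size do better? Tracking groups of components is only one way to strengthen a relaxation. One could introduce other auxiliary variables, derive conservation laws from the transition probabilities, impose semidefinite constraints, or choose basis functions that involve all components at once.

We show that none of these options improves the worst-case exponent. Throughout, rewards are nonnegative, $M$ is fixed and $n$ grows. Constraints and basis functions may depend on the dynamics in any way, but not on the rewards. Our contributions are as follows:

1. For each $k<M$, we construct deterministic restless bandits on which every linear optimization (LO) or semidefinite optimization (SDO) formulation guaranteeing a fixed factor $\rho<M/k$ has size at least $n^{k+1-o(1)}$.

2. On the same instances, we prove the same lower bound on the number of ALO basis functions. The functions may depend on the complete state, their weights may vary with time, and all Bellman inequalities may be imposed.

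3. The fluid formulations match these bounds. For problems with at most $M$ actions and each $\rho\in[1,M)$, the worst-case size needed for a factor $\rho$ is
$$n^{\lceil M/\rho\rceil+o(1)}$$
in each of the three models. In particular, any fixed improvement on the first-order factor $M$ requires size $n^{2-o(1)}$. A fixed factor below $M/(M-1)$ requires size $n^{M-o(1)}$, which has the same exponent as exact dynamic programming.

Section 2 reviews related work. Section 3 defines the problem and the fluid formulations. Section 4 defines the competing approaches and states the main theorem. Section 5 constructs the hard bandit problems, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature Review

Relaxations of restless bandits go back to Whittle (1988). Bertsimas and Niño-Mora (2000) introduced a hierarchy of LO relaxations of increasing order. Hawkins (2003) and Adelman and Mersereau (2008) studied Lagrangian relaxations of weakly coupled problems, and the latter compared them with the ALO approach of de Farias and Van Roy (2003). When a fixed fraction of many arms is activated, first-order relaxations are asymptotically tight under suitable conditions (Weber and Weiss 1990, Gast and Narasimha 2025). Our regime has a fixed number of large arms.

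Among negative results, the closest in subject is that of Guha et al. (2010), who show that Whittle's relaxation can be loose by a factor linear in the number of arms. Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard. Allender et al. (2002) give complexity-theoretic obstructions to representing the value functions of factored MDPs succinctly. The first of these results concerns one relaxation, and the others do not give an exact exponent.

Our proof uses the theory of extended formulations, which relates the size of a formulation to a matrix factorization (Yannakakis 1991, Gouveia et al. 2013, Braun et al. 2019). For constraint satisfaction problems, lower bounds for hierarchies have been transferred to all LO formulations by Chan et al. (2016) and Kothari et al. (2017), and to all SDO formulations by Lee et al. (2015). Exponential SDO bounds have recently been proved by Kothari and Lin (2026); see also arXiv:2612.35578.

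The closest work in method is Lee et al. (2015), and we build on it in two ways. First, their lower bound has exponent $d/4$ where their upper bound has exponent $d/2+1$, with $d+2$ the sum-of-squares degree. Proposition 6 follows their scheme of low-degree approximation and random restriction, but a different normalization removes this loss. Second, an exact exponent requires a problem on which squares of sums of $k$-component functions certify almost nothing, although the true value is close to $k$ out of $M$. Propositions 3 and 4 provide such a problem.

Several other ideas are borrowed. The pseudodensity in Proposition 4 is a damped version of the construction of Grigoriev (2001) and Schoenebeck (2008). Row and column polynomials appear in Polishchuk and Spielman (1994). Checking a few large choices through many small messages is the idea of Abboud et al. (2017). Our test periods encode conflicts in the manner of Feige et al. (1996).

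## 3. Methodology

### 3.1. Problem Definition

Write $[M]=\{1,\dots,M\}$. Component $m\in[M]$ has a state space $\mathcal S^m$ with at most $n$ elements. In each period, one action $a$ is chosen from a finite set $\mathcal A$. The system in state $\mathbf s$ earns $g_a(\mathbf s)=\sum_m g^m_a(s^m)$, where every $g^m_a(s^m)\ge0$, and the components then move independently.

The system starts at $\mathbf s^\circ$ in period 1, and period $t$ is discounted by $\beta^{t-1}$, with $\beta\in(0,1)$. We write $J^\pi_g$ for the expected discounted reward of policy $\pi$ and $J^*_g$ for the optimum. We call all the data other than $g$ the *dynamics*.

A *restless bandit* is the special case in which $\mathcal A=[M]$ and the transitions and rewards of component (arm) $m$ depend on $a$ only through whether $a=m$. The arm is *active* if $a=m$ and *passive* otherwise.

For fixed dynamics, a bound $Z$ has *ratio* $\rho$ if $J^*_g\le Z(g)\le\rho J^*_g$ for all nonnegative rewards $g$.

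### 3.2. Fluid Formulation of Order $k$

Bertsimas and Mišić (2016, Section 3.4) describe higher-order formulations in words. We use the following version. For each set $I\subseteq[M]$ of size $k$, let $\mathcal S^I=\prod_{m\in I}\mathcal S^m$, and let $p^I_a$ be the transition matrix of the components in $I$. Given $T\ge1$, introduce variables $x^I_{sa}(t)\ge0$ for $s\in\mathcal S^I$, $a\in\mathcal A$ and $1\le t\le T+1$, subject to

$$\sum_a x^I_{sa}(1)=\mathbb I\{s=\mathbf s^\circ_I\},\tag{1a}$$

$$\sum_a x^I_{s'a}(t)=\sum_{s,a}p^I_a(s,s')\Big[x^I_{sa}(t-1)+\beta\,\mathbb I\{t=T+1\}\,x^I_{sa}(T+1)\Big],\quad 2\le t\le T+1.\tag{1b}$$

We also require $x^I(t)$ and $x^{I'}(t)$ to have the same joint marginal on the action and the states of the components in $I\cap I'$. Let $x^m_{ia}(t)$ be the resulting marginal for component $m$. The fluid bound is

$$Z^{(k)}_T(g)=\max\ \sum_{t=1}^{T+1}\beta^{t-1}\sum_{m,i,a}g^m_a(i)\,x^m_{ia}(t).\tag{1c}$$

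For $k=1$, this is problem (3) of Bertsimas and Mišić (2016).

### 3.3. Properties of the Fluid Formulation

**Proposition 1.** *For $1\le k\le M$ and $T\ge1$, formulation (1) has ratio $M/k$ and at most $(T+1)\binom Mk|\mathcal A|\,n^k$ variables.*

The proof (Section EC.1.1) is an elementary averaging argument, for which we claim no novelty: no $k$ components can together be credited with more than $J^*_g$.

## 4. Comparisons to Other Approaches

### 4.1. Linear and Semidefinite Formulations

Fix the dynamics. An *SDO formulation of size $r$* consists of:

- a set $\mathcal X=\{x: L(x)\succeq0\}$, where $L$ is an affine map from a finite-dimensional affine space to the real symmetric $r\times r$ matrices;
- a point $x^\pi\in\mathcal X$ for each deterministic policy $\pi$;
- an affine objective $c_g$ for each reward $g$, with $c_g(x^\pi)=J^\pi_g$ for all $\pi$.

Its bound is $Z(g)=\sup_{x\in\mathcal X}c_g(x)$. It is an *LO formulation* if $L$ is diagonal, in which case $r$ counts inequalities. Variables and equations are not counted, and the formulation need not be efficiently constructible.

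Formulation (1) is of this kind. So are the performance region relaxations and, in their dual forms, the classical and alternate Lagrangian relaxations.

### 4.2. Approximate Linear Optimization

Let $\Phi$ be a linear space of functions of the complete state, which may depend on the dynamics. For $T\ge0$, let $Z_{\Phi,T}(g)$ be the infimum of $V_1(\mathbf s^\circ)$ over $V_1,\dots,V_{T+1}\in\Phi$ satisfying

$$V_t(\mathbf s)\ge g_a(\mathbf s)+\beta\sum_{\mathbf s'}p_a(\mathbf s,\mathbf s')V_{t+1}(\mathbf s')\quad\text{for all }t\ge1,\ \mathbf s,\ a,\tag{2}$$

where $V_t=V_{T+1}$ for $t>T$. The case $T=0$ is the usual ALO. For additive $\Phi$, this is the ALO($T$) problem of Bertsimas and Mišić (2016, Section 4.6).

We measure size by $\dim\Phi$ alone. Since (2) has constraints for every complete state, a lower bound for the formulations of Section 4.1 does not bound $\dim\Phi$.

**Proposition 2.** *If $\Phi$ is spanned by the functions of $k$ components, then $\dim\Phi\le\binom Mk n^k$ and $Z_{\Phi,0}$ has ratio $M/k$.*

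The proof is also in Section EC.1.1.

### 4.3. Comparison of Bounds

We can now state the main result, which is proved in Section EC.1.7.

**Theorem 1.** *Fix integers $1\le k<M$, a number $\rho\in[1,M/k)$ and $\varepsilon>0$. For all sufficiently large $n$ and every $\beta\in(0,1)$, there are restless bandit dynamics with $M$ arms, at most $n$ states per arm and deterministic transitions for which:*

*(a) every SDO formulation with ratio $\rho$ has size at least $n^{k+1-\varepsilon}$; and*

*(b) if $Z_{\Phi,T}$ has ratio $\rho$ for some $T$, then $\dim\Phi\ge n^{k+1-\varepsilon}$.*

*Both statements hold even if the ratio is required only for bandit rewards that vanish on passive arms.*

### 4.4. Comparison of Formulation Sizes

Let $r_{\rm LO}(M,n,\rho)$, $r_{\rm SDO}(M,n,\rho)$ and $r_{\rm ALO}(M,n,\rho)$ denote the least size that achieves ratio $\rho$ in each model, maximized over dynamics with $M$ components, at most $n$ states per component and at most $M$ actions. Apply Propositions 1 and 2 with order $\lceil M/\rho\rceil$, and Theorem 1 with $k=\lceil M/\rho\rceil-1$, to obtain the following.

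**Corollary 1.** *Fix $M\ge2$ and $\rho\in[1,M)$. As $n\to\infty$, each of $r_{\rm LO}$, $r_{\rm SDO}$ and $r_{\rm ALO}$ equals $n^{\lceil M/\rho\rceil+o(1)}$. The same holds if the maximum is restricted to restless bandits.*

**Table 1.** Worst-case sizes for $M=5$.

| Required ratio | Least LO, SDO or ALO size | Fluid order attaining it |
|---|---|---|
| $5/2\le\rho<5$ | $n^{2+o(1)}$ | 2 |
| $5/3\le\rho<5/2$ | $n^{3+o(1)}$ | 3 |
| $5/4\le\rho<5/3$ | $n^{4+o(1)}$ | 4 |
| $1\le\rho<5/4$ | $n^{5+o(1)}$ | 5 |

We make two remarks on scope. First, some restriction on the use of the rewards is necessary, since the optimal value function is by itself an exact basis. Second, Theorem 1 concerns bounds rather than policies, and our proof requires $n$ to be very large relative to $M$.

## 5. Hard Multiarmed Bandit Problems

### 5.1. Problem Definition

We begin with a static problem. Fix $1\le k<M$ and a prime $q>M$. Let $\mathbb F=\{0,\dots,q-1\}$ be the field with $q$ elements, and put $d=\lfloor\sqrt q\rfloor$.

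A solution chooses a *row polynomial* $z_m$ of degree less than $d$ for each $m\in[M]$, and a *column polynomial* $w_j$ of degree less than $k$ for each $j\in\mathbb F$. Identifying polynomials with their coefficients, the solutions form the group $\Omega=(\mathbb F^d)^M\times(\mathbb F^k)^q$. The score of a solution is

$$G(z,w)=\frac1q\sum_{j\in\mathbb F}\sum_{m=1}^M\mathbb I\{z_m(j)+w_j(m)=m^kj^d\}.\tag{3}$$

Interpolation satisfies any $k$ equations in a column, and one can do little better.

**Proposition 3.** *On all of $\Omega$, $G\le k+M\binom M{k+1}/\sqrt q$.*

For an integer $h\ge1$, let $\mathcal V_h$ be the span of the real functions on $\Omega$ that depend on at most $k$ row polynomials and at most $h$ column polynomials. Expectations over finite sets are uniform.

**Proposition 4.** *Fix $h\ge1$ and $\eta>0$. For every sufficiently large prime $q$, there is a function $\psi:\Omega\to\mathbb R$ such that*
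$$\mathbb E\psi=1,\qquad \mathbb E[\psi G]\ge M-\eta,\qquad \mathbb E[\psi p^2]\ge0\ \text{ for all }p\in\mathcal V_h.$$

Thus the signed density $\psi$ passes every test by a square from $\mathcal V_h$ while appearing to satisfy almost all the equations. The two proofs are in Sections EC.1.2 and EC.1.3.

### 5.2. Bandit Model

Let $N,N'\ge2$ be powers of two. The state of an arm consists of a clock, an *address* of $\log_2N$ bits, a *label* of $\log_2N'$ bits and a *flag*. Initially the address and label are zero and the flag is one.

The clock advances in every period and determines that period's purpose. To *write* a bit of arm $m$, we reserve a period in which that bit becomes $\mathbb I\{\text{arm }m\text{ is active}\}$, while the other arms only advance their clocks. Since $M\ge2$, either value can be written.

First, all $M$ addresses are written, and they never change afterward. There follow $q$ rounds, indexed by $j\in\mathbb F$, each with three steps.

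1. All $M$ labels are written.
2. There is one test period for every ordered pair of distinct arms $(m,m')$ and every bit position of the label. In this period, arm $m$ *needs service* if its bit in that position is 0, and arm $m'$ needs service if its bit is 1. An arm that needs service but is passive sets its flag to zero.
3. Each arm has one payment period. After the last of these, all labels are reset to zero and all flags to one.

After the final round the state is absorbing. This completes the dynamics.

The rewards are indexed by a collection $y$ of *tables*
$$y_m:[N]\to\mathbb F^d\quad(m\in[M]),\qquad y'_j:[N']\to\mathbb F^k\quad(j\in\mathbb F),$$
where we identify addresses with $[N]$ and labels with $[N']$. Suppose that arm $m$ is active in its payment period $t$ of round $j$, with flag one, address $i$ and label $i'$. It earns $\beta^{-(t-1)}/q$ if the polynomials $z_m=y_m(i)$ and $w_j=y'_j(i')$ satisfy equation $(m,j)$ of (3). All other rewards are zero. We call this reward function $g_y$.

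For $u=(u_1,\dots,u_M,u'_0,\dots,u'_{q-1})\in[N]^M\times[N']^q$, let $y[u]\in\Omega$ be the solution with $z_m=y_m(u_m)$ and $w_j=y'_j(u'_j)$.

**Proposition 5.** *For fixed $M$ and $q$, each arm has $O(NN'\log(NN'))$ states. For each $u$ there is a deterministic policy $\pi_u$ such that, for all $y$,*
$$J^{\pi_u}_{g_y}=G(y[u]),\qquad J^*_{g_y}=\max_uG(y[u]).$$

The proof (Section EC.1.4) rests on the fact that arms with different labels cannot both keep their flags.

### 5.3. Lower Bounds

A small, accurate formulation for this bandit would give a small factorization of the matrix $\tau-G(y[u])$ for some $\tau<M$. The next result excludes such factorizations.

**Proposition 6.** *Suppose that $\mathbb E[\psi p^2]\ge0$ for all $p\in\mathcal V_h$, and that $f:\Omega\to[0,M]$ satisfies $\mathbb E[\psi f]<0$. There is a constant $c>0$, independent of $N$ and $N'$, with the following property. If $f(y[u])=\operatorname{tr}(P(u)Q(y))$ for all $u,y$, with $P(u),Q(y)$ real positive semidefinite $r\times r$ matrices, then*
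$$r\left[\Big(\frac{\log_22r}{N}\Big)^{k+1}+\Big(\frac{\log_22r}{N'}\Big)^{h+1}\right]\ge c.$$

The proof (Section EC.1.5) replaces $Q$ by the square of a matrix whose terms each read $O(\log 2r)$ entries of every table. For a random $u$, such a term rarely reads more than $k$ of the row polynomials in $y[u]$.

For ALO we use a second-moment argument (Section EC.1.6).

**Proposition 7.** *Suppose that $N'\ge q^k$. For every space $\Phi$ of dimension $r$ there are tables $y$ such that, for all $T$,*
$$Z_{\Phi,T}(g_y)\ge M-C\sqrt{(2r+1)/N^{k+1}},$$
*where $C$ depends only on $M$ and $q$.*

Theorem 1 follows by taking $h$ large. The labels can then be much shorter than the addresses, so that $N$ is nearly $n$ on a logarithmic scale.

## 6. Conclusion

For a fixed number of components and nonnegative rewards, the higher-order fluid formulations attain the best worst-case size exponent for every ratio in $[1,M)$. Semidefinite constraints and general basis functions do not lower this exponent, provided that they are chosen without seeing the rewards.

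Two questions remain. One is how large $n$ must be, as a function of $M$, for this tradeoff to apply. The other is whether it persists for methods that generate cuts or basis functions by a restricted rule after seeing the rewards.

---

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Propositions 1 and 2

The state-action probabilities of any policy, with discounted aggregation from period $T+1$ on, are feasible for (1) and have objective value $J^\pi_g$. Similarly, iterating (2) along any policy gives $V_1(\mathbf s^\circ)\ge J^\pi_g$. Both bounds are therefore at least $J^*_g$. The size counts are immediate.

Let $J^I$ be the optimal value function of the MDP that retains the components in $I$ and all of $\mathcal A$, with reward $g^I_a(s)=\sum_{m\in I}g^m_a(s^m)$. Its optimal policy can be used in the complete system, where the other components earn nonnegative rewards. Hence $J^I(\mathbf s^\circ_I)\le J^*_g$. Also,

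$$J^I(s)\ge g^I_a(s)+\beta\sum_{s'}p^I_a(s,s')J^I(s').\tag{EC.1}$$

For a feasible solution of (1), put $\bar x^I=\sum_{t=1}^{T+1}\beta^{t-1}x^I(t)$. Summing (1a) and (1b) with these weights gives
$$\sum_a\bar x^I_{s'a}=\mathbb I\{s'=\mathbf s^\circ_I\}+\beta\sum_{s,a}p^I_a(s,s')\bar x^I_{sa}.$$
Multiplying (EC.1) by $\bar x^I_{sa}$ and summing therefore gives $\sum_{s,a}g^I_a(s)\bar x^I_{sa}\le J^*_g$. The average of the left side over $I$ is $k/M$ times the objective (1c). This proves Proposition 1.

For Proposition 2, let $V(\mathbf s)$ be $M/k$ times the average of $J^I(\mathbf s_I)$ over $I$. Then $V\in\Phi$, averaging (EC.1) gives (2), and $V(\mathbf s^\circ)\le(M/k)J^*_g$. ∎

### EC.1.2. Proof of Proposition 3

Fix $I\subseteq[M]$ with $|I|=k+1$, and put $\lambda_m=\prod_{m'\in I\setminus\{m\}}(m-m')^{-1}\in\mathbb F$. By Lagrange interpolation, $\sum_{m\in I}\lambda_mm^l$ equals 0 for $l<k$ and 1 for $l=k$. If equation $(m,j)$ holds for every $m\in I$, it follows that
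$$\sum_{m\in I}\lambda_mz_m(j)=j^d.$$
The left side has degree less than $d$ in $j$, so at most $d$ values of $j$ qualify. Hence at most $\binom M{k+1}d$ columns have more than $k$ satisfied equations. Each of them contributes at most $M/q$ to $G$. ∎

### EC.1.3. Proof of Proposition 4

**Step 1: characters.** Put $\omega=\exp(2\pi\mathrm i/q)$. The characters of $\Omega$ are
$$\chi_\xi(z,w)=\omega^{\langle\sigma,z\rangle+\langle\alpha,w\rangle},\qquad \xi=(\sigma,\alpha)\in(\mathbb F^d)^M\times(\mathbb F^k)^q.$$
Let $\Lambda$ be the set of $\xi$ with at most $k$ nonzero blocks $\sigma_m$ and at most $h$ nonzero blocks $\alpha_j$. A real function belongs to $\mathcal V_h$ exactly when its Fourier expansion is supported on $\Lambda$.

For a matrix $e\in\mathbb F^{M\times q}$, let $|e|$ be its number of nonzero columns. Define the linear map $\partial e=(\sigma,\alpha)$ by
$$\sigma_{m,l}=\sum_je_{mj}j^l\quad(0\le l<d),\qquad\alpha_{j,l}=\sum_me_{mj}m^l\quad(0\le l<k),$$
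with $0^0=1$. Put $b_{mj}=m^kj^d$ and $R_{mj}(z,w)=z_m(j)+w_j(m)-b_{mj}$. Then $\omega^{\langle e,R\rangle}=\omega^{-\langle e,b\rangle}\chi_{\partial e}$. Invertibility of Vandermonde matrices, applied to each row of $e$, gives

$$|e|\le d\ \text{ and }\ \partial e=0\quad\Longrightarrow\quad e=0.\tag{EC.2}$$

**Step 2: a candidate.** Choose $\theta\in(0,1)$ with $\theta M>M-\eta$. Put $D=\lfloor d/3\rfloor$, which is at least 1 for large $q$, and define
$$\psi_0=\sum_{|e|\le D}\theta^{|e|}\omega^{-\langle e,R\rangle}.$$
This function is real, because the terms for $e$ and $-e$ are conjugate. By (EC.2), $\partial$ is injective on the matrices in the sum, so

$$\mathbb E[\psi_0\chi_\xi]=\begin{cases}\theta^{|e|}\omega^{\langle e,b\rangle}&\text{if }\xi=\partial e\text{ with }|e|\le D,\\0&\text{if there is no such }e.\end{cases}\tag{EC.3}$$

In particular, $\mathbb E\psi_0=1$. Since $\mathbb I\{R_{mj}=0\}=q^{-1}\sum_{\lambda\in\mathbb F}\omega^{\lambda R_{mj}}$, we also have
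$$\mathbb E[\psi_0\,\mathbb I\{R_{mj}=0\}]=\frac{1+(q-1)\theta}{q}\ge\theta.$$
Thus $\mathbb E[\psi_0G]\ge\theta M$.

It remains to study the Hermitian matrix $\Gamma(\xi,\xi')=\mathbb E[\psi_0\chi_{\xi-\xi'}]$ indexed by $\Lambda$. By (EC.3), it is block diagonal with respect to the cosets of the image of $\partial$. Let $\mathcal C$ be the intersection of $\Lambda$ with one coset, and give it the metric
$$\operatorname{dist}(\xi,\xi')=\min\{|e|:\partial e=\xi-\xi'\}.$$

**Step 3: a few sets of small diameter cover $\mathcal C$.** For $|I|=k$, let $\mathcal C_I$ consist of the $(\sigma,\alpha)\in\mathcal C$ with $\sigma_m=0$ for all $m\notin I$. These $B=\binom Mk$ sets cover $\mathcal C$.

Take $\xi=(\sigma,\alpha)$ and $\xi'=(\sigma',\alpha')$ in $\mathcal C_I$. There is a unique matrix $e$, supported on the rows in $I$, for which the second part of $\partial e$ is $\alpha-\alpha'$. Its nonzero columns are those with $\alpha_j\ne\alpha'_j$, so $|e|\le2h$.

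We claim that $\partial e=\xi-\xi'$. Since $\xi$ and $\xi'$ lie in one coset, $\xi-\xi'-\partial e=\partial\tilde e$ for some $\tilde e$. By construction, $\partial\tilde e=(\tilde\sigma,0)$ with $\tilde\sigma$ supported on $I$. For $l<k$ and $l'<d$,
$$\sum_{m\in I}m^l\tilde\sigma_{m,l'}=\sum_jj^{l'}\sum_{m=1}^M\tilde e_{mj}m^l=0.$$
Since $|I|=k$, this forces $\tilde\sigma=0$ and proves the claim.

Hence $\mathcal C_I$ has diameter at most $2h$, and each of its elements is determined by its part $\alpha$. In particular, $|\mathcal C|\le Bq^{(k+1)h}$.

**Step 4: approximate positivity.** Put $\Delta=\lfloor D/(2B)\rfloor$, and take $q$ large enough that $\Delta\ge2h$. Join two elements of $\mathcal C$ by an edge if their distance is at most $\Delta$. Each $\mathcal C_I$ is a clique, so a shortest path contains at most $2B$ vertices. Any two elements of one connected component are therefore at distance at most $D$.

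Fix a component and an element $\xi_0$ of it. For each $\xi$ in the component, choose $e_\xi$ with $\partial e_\xi=\xi-\xi_0$ and $|e_\xi|\le D$. For two elements $\xi,\xi'$, choose $e$ with $\partial e=\xi-\xi'$ and $|e|\le D$. The matrix $e-e_\xi+e_{\xi'}$ lies in the kernel of $\partial$ and has at most $3D\le d$ nonzero columns, so it vanishes by (EC.2). Consequently,
$$\Gamma(\xi,\xi')=\omega^{\langle e_\xi,b\rangle}\,\theta^{|e_\xi-e_{\xi'}|}\,\omega^{-\langle e_{\xi'},b\rangle}.$$
The kernel
$$\theta^{|e-e'|}=\prod_j\big(\theta+(1-\theta)\,\mathbb I\{e_{\cdot j}=e'_{\cdot j}\}\big)$$
is a product of positive semidefinite kernels. Thus $\Gamma$ is positive semidefinite on each component.

By (EC.3), entries between different components of $\mathcal C$ have modulus at most $\theta^\Delta$. Bounding the norm of this remaining part by its row sums gives
$$\Gamma\succeq-\zeta\,\mathrm{Id},\qquad\zeta=Bq^{(k+1)h}\theta^\Delta.$$
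Since $\Delta$ grows in proportion to $\sqrt q$, we have $\zeta\to0$ as $q\to\infty$.

By Parseval's identity, $\mathbb E[\psi_0p^2]\ge-\zeta\,\mathbb Ep^2$ for $p\in\mathcal V_h$. The function $\psi=(\psi_0+\zeta)/(1+\zeta)$ therefore has mean one and satisfies $\mathbb E[\psi p^2]\ge0$. Finally, $\mathbb E[\psi G]\ge\theta M/(1+\zeta)\ge M-\eta$ for large $q$. ∎

### EC.1.4. Proof of Proposition 5

The clock takes $O(\log(NN'))$ values, and the other registers take $2NN'$ values.

Suppose that all arms have the same label in a round. Then exactly one arm needs service in each test period, so all flags can be kept. Let $\pi_u$ write the addresses $u_1,\dots,u_M$, give every arm the label $u'_j$ in round $j$, keep all flags, and activate each arm in its payment period. This policy does not depend on $y$, and it earns $G(y[u])$.

Conversely, if two arms have different labels, then both need service in some test period, and at least one loses its flag. Under any action sequence, all arms paid in round $j$ therefore share a label $u'_j$, which we choose arbitrarily if no arm is paid. Together with the written addresses, these labels form a vector $u$, and the reward is at most $G(y[u])$. ∎

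### EC.1.5. Proof of Proposition 6

Put $K=\max|\psi|$, and define $\gamma$ by $\mathbb E[\psi f]=-4M\gamma$, so that $0<\gamma\le K/4$. Let $u$ and $y$ be independent and uniform. For each fixed $u$, the solution $y[u]$ is uniform on $\Omega$.

**Step 1: normalization.** Let $\bar P=\mathbb E_uP(u)$. The range of each $P(u)$ lies in that of $\bar P$. Restrict to this range, and replace $P(u)$ by $\bar P^{-1/2}P(u)\bar P^{-1/2}$ and $Q(y)$ by $\bar P^{1/2}Q(y)\bar P^{1/2}$. We obtain a factorization of order at most $r$ with $\mathbb E_uP(u)=\mathrm{Id}$. Hence
$$\operatorname{tr}Q(y)=\mathbb E_uf(y[u])\le M.$$

Set $\tilde P(u)=P(u)$ if $\operatorname{tr}P(u)\le2r$, and $\tilde P(u)=0$ otherwise. By Markov's inequality, at least half of the $u$ are retained. Define
$$F(y)=-\mathbb E_u\big[\psi(y[u])\,\tilde P(u)\big].$$
Since $\mathbb E_u\tilde P(u)\preceq\mathrm{Id}$, all eigenvalues of $F(y)$ lie in $[-K,K]$.

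For each retained $u$, we have $\mathbb E_y[\psi(y[u])\operatorname{tr}(\tilde P(u)Q(y))]=-4M\gamma$. It follows that $\mathbb E_y\operatorname{tr}(FQ)\ge2M\gamma$. On the other hand, $\operatorname{tr}(FQ)\le M\max\{\lambda_{\max}(F),0\}$. Therefore

$$\Pr_y\{\lambda_{\max}(F(y))\ge\gamma\}\ge\gamma/K.\tag{EC.4}$$

**Step 2: a low-degree substitute for $Q$.** Let $H(y)=(K\,\mathrm{Id}+F(y))^\ell$. An eigenvalue $\lambda$ of $F$ contributes $(\lambda-\gamma/2)(K+\lambda)^{2\ell}$ to $\operatorname{tr}((F-\tfrac\gamma2\mathrm{Id})H^2)$. This contribution is negative only if $\lambda<\gamma/2$. By (EC.4),
$$\mathbb E_y\operatorname{tr}\big((F-\tfrac\gamma2\mathrm{Id})H^2\big)\ge\frac{\gamma^2}{2K}(K+\gamma)^{2\ell}-r\,(K+\gamma/2)^{2\ell+1}.$$
The right side is positive for some positive integer $\ell\le C_1\log_22r$, where $C_1$ depends only on $K$ and $\gamma$. Fix this $\ell$, and rescale $H$ so that $\mathbb E_y\|H\|^2=1$, where $\|\cdot\|$ is the Frobenius norm. Then

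$$\mathbb E_{u,y}\Big[\psi(y[u])\,\big\|\tilde P(u)^{1/2}H(y)\big\|^2\Big]=-\mathbb E_y\operatorname{tr}(FH^2)\le-\gamma/2.\tag{EC.5}$$

**Step 3: random restriction.** The matrix $F$ is a sum of terms that each read one entry of every table. Hence, in the Fourier expansion of $H$ over the group of all tables, every character that occurs involves at most $\ell$ entries of each table.

Call a character *high for $u$* if it involves more than $k$ of the entries $y_m(u_m)$, or more than $h$ of the entries $y'_j(u'_j)$. A character that occurs in $H$ is high for a random $u$ with probability at most
$$\delta=\binom M{k+1}\Big(\frac\ell N\Big)^{k+1}+\binom q{h+1}\Big(\frac\ell{N'}\Big)^{h+1}.$$
Let $H_u^{\rm hi}$ be the part of $H$ supported on the characters that are high for $u$. It is real, because this set of characters is closed under conjugation. Parseval's identity gives $\mathbb E_{u,y}\|H^{\rm hi}_u\|^2\le\delta$.

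Put $X=\tilde P(u)^{1/2}H(y)$ and $Y=\tilde P(u)^{1/2}H^{\rm hi}_u(y)$. From $\mathbb E_u\tilde P(u)\preceq\mathrm{Id}$ and $\tilde P(u)\preceq2r\,\mathrm{Id}$, we obtain
$$\mathbb E\|X\|^2\le1,\qquad \mathbb E\|Y\|^2\le2r\delta.$$
Fix $u$ and all table entries that $u$ does not select. Every entry of $X-Y$, as a function of $y[u]$, then belongs to $\mathcal V_h$. Hence $\mathbb E[\psi(y[u])\|X-Y\|^2]\ge0$. Subtracting (EC.5) and applying the Cauchy–Schwarz inequality gives
$$\frac\gamma2\le K\,\mathbb E\Big|\|X-Y\|^2-\|X\|^2\Big|\le K\big(2\sqrt{2r\delta}+2r\delta\big).$$
It follows that $\sqrt{2r\delta}\ge\gamma/(6K)$. Substituting $\ell\le C_1\log_22r$ into $\delta$ completes the proof. ∎

### EC.1.6. Proof of Proposition 7

Fix tables $y'_j$ that map onto $\mathbb F^k$, and choose the tables $y_m$ uniformly at random. In this proof, $i=(i_1,\dots,i_M)\in[N]^M$ is a vector of addresses, and inner products and norms are those of the uniform distribution on $[N]^M$.

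**Step 1: increments of a feasible solution.** Let $t_j$ be the first period of round $j$, and let $\mathbf s_j(i)$ be the complete state in that period when the addresses are $i$. For $j=q$, these denote the first period after the last round and the corresponding absorbing state. Because labels and flags are reset, every action sequence in round $j$ leads from $\mathbf s_j(i)$ to $\mathbf s_{j+1}(i)$.

Let $\Phi_j$ be spanned by the constants and by the functions $i\mapsto V(\mathbf s_j(i))$ and $i\mapsto V(\mathbf s_{j+1}(i))$ for $V\in\Phi$. This space has dimension at most $2r+1$ and depends on neither $y$ nor $T$. Let $\Pi_j$ be the orthogonal projection onto it.

Consider a solution of (2) for $g_y$. We may assume that $V_1(\mathbf s^\circ)\le M$, since otherwise it satisfies the claimed bound. By (2), $\min V_{T+1}\ge\beta\min V_{T+1}$, so $V_{T+1}\ge0$, and then $V_t\ge0$ for all $t$. Define
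$$W_j(i)=\beta^{t_j-1}V_{t_j}(\mathbf s_j(i))-\beta^{t_{j+1}-1}V_{t_{j+1}}(\mathbf s_{j+1}(i)).$$
Then $W_j\in\Phi_j$. Iterating (2) shows that $W_j(i)$ is at least the discounted reward of any action sequence in round $j$, and that $\beta^{t_0-1}V_{t_0}(\mathbf s_0(i))\le V_1(\mathbf s^\circ)$. Consequently,

$$W_j\ge0,\qquad\sum_jW_j(i)\le V_1(\mathbf s^\circ)\le M.\tag{EC.6}$$

**Step 2: rounds in which every arm can be paid.** Let $\mu_j(i)=q^{M-k}$ if some $w_j$ satisfies all $M$ equations of column $j$ with $z_m=y_m(i_m)$, and let $\mu_j(i)=0$ otherwise. Since $y'_j$ is onto, $\mu_j(i)>0$ implies $W_j(i)\ge M/q$.

Put $\nu_j=\mu_j-1$. The function $W_j-M/q$ lies in $\Phi_j$ and is bounded by $M$ in absolute value, so
$$0\le\langle\mu_j,\,W_j-M/q\rangle\le\mathbb E_iW_j-M/q+M\|\Pi_j\nu_j\|.$$
Summing over $j$ and using (EC.6) gives

$$V_1(\mathbf s^\circ)\ge M-M\sum_j\|\Pi_j\nu_j\|.\tag{EC.7}$$

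**Step 3: the projections are small.** Any $k$ equations of column $j$ determine $w_j$, and the remaining values $z_m(j)$ are independent and uniform. Thus $\nu_j(i)$ has conditional mean zero given any $k$ or fewer of the polynomials $y_m(i_m)$.

If $i$ and $\tilde\imath$ agree in at most $k$ coordinates, then $\nu_j(i)$ and $\nu_j(\tilde\imath)$ are conditionally independent given the shared polynomials. In that case $\mathbb E_y[\nu_j(i)\nu_j(\tilde\imath)]=0$. For all other pairs, this expectation has modulus at most $q^{2M}$. For a fixed unit vector $\varphi$, the inequality $|\varphi(i)\varphi(\tilde\imath)|\le(\varphi(i)^2+\varphi(\tilde\imath)^2)/2$ now gives
$$\mathbb E_y\langle\nu_j,\varphi\rangle^2\le\kappa:=q^{2M}\binom M{k+1}N^{-(k+1)}.$$
Summing over an orthonormal basis of $\Phi_j$ yields $\mathbb E_y\|\Pi_j\nu_j\|^2\le(2r+1)\kappa$. Hence some $y$ satisfies $\sum_j\|\Pi_j\nu_j\|\le q\sqrt{(2r+1)\kappa}$. For this $y$, inequality (EC.7) proves the proposition. ∎

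### EC.1.7. Proof of Theorem 1

**Parameters.** Choose $\eta>0$ such that $\tau:=\rho(k+\eta)<M-\eta$. Choose $h\ge k$ such that
$$\frac{(k+1)(h+1)}{h+k+2}>k+1-\varepsilon.\tag{EC.8}$$
By Propositions 3 and 4, we can fix a prime $q$ for which $G\le k+\eta$ and the function $\psi$ exists.

Put $N=2^{v(h+1)}$ and $N'=2^{v(k+1)}$, where $v$ is the largest integer for which the arms of Section 5.2 have at most $n$ states. Then $(N')^{h+1}=N^{k+1}$, and Proposition 5 gives
$$N\ge n^{(h+1)/(h+k+2)-o(1)}.$$
By (EC.8), it suffices to prove lower bounds of $N^{k+1-o(1)}$. No constant below depends on $\beta$. By Proposition 5, any bound $Z$ with ratio $\rho$ satisfies

$$Z(g_y)\le\tau\quad\text{for all }y.\tag{EC.9}$$

**Part (a).** Consider a formulation of size $r$. We recall the standard factorization argument (Gouveia et al. 2013, Braun et al. 2019). Take $x^\circ$ in the relative interior of $\mathcal X$. The range of $L(x)$ lies in the range of $L(x^\circ)$ for all $x\in\mathcal X$, and hence for all $x$ in the affine hull of $\mathcal X$. After restricting to this affine hull and this range, Slater's condition holds. Conic duality and (EC.9) then give a matrix $Q_y\succeq0$ and a scalar $\lambda_y\ge0$ with
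$$\tau-c_{g_y}(x)=\operatorname{tr}(L(x)Q_y)+\lambda_y\quad\text{for all }x\in\mathcal X.$$

Let $f=\tau-G$. Then $0\le f\le M$ and $\mathbb E[\psi f]\le\tau-(M-\eta)<0$. Substituting $x=x^{\pi_u}$ gives $f(y[u])=\operatorname{tr}(P(u)Q(y))$, where
$$P(u)=L(x^{\pi_u})\oplus1,\qquad Q(y)=Q_y\oplus\lambda_y$$
are positive semidefinite of order $r+1$. Proposition 6 yields
$$(r+1)\big(\log_2(2r+2)\big)^{h+1}\ge\tfrac c2\,N^{k+1}.$$
Hence $r\ge N^{k+1-o(1)}$.

**Part (b).** For large $n$, we have $N'\ge q^k$. Proposition 7 and (EC.9) give
$$2\dim\Phi+1\ge\Big(\frac{M-\tau}{C}\Big)^2N^{k+1}.$$

Both parts use only the rewards $g_y$, which are bandit rewards that vanish on passive arms. ∎
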